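# Identifying Prediction Mistakes When Trade-offs Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Judges and doctors weigh several uncertain outcomes, and often choose among more than two options. Can their prediction mistakes be detected when we know neither their trade-offs nor their private information? Rambachan (2024) gives a sharp test for two choices when outcomes enter utility through their unweighted sum. I give a sharp test for utility classes defined by linear inequalities, including unknown weights and all increasing utility functions. It covers any number of choices when outcomes are ordered. It requires the bounds on the missing data to have a least favorable element, which an instrument supplies. Choices cannot be rationalized exactly when one reassignment of them is an improvement for every admissible utility function and every admissible value of the missing data. Linear programming decides whether such a reassignment exists. I find the exact number of groups it may need to pool, and show that without my conditions the characterization can fail and testing is NP-hard.

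## 1 Introduction

A judge who releases a defendant accepts a risk that he will miss court and a risk that he will be re-arrested. A doctor choosing among three drugs weighs their costs against the chances of partial and full recovery. Suppose an algorithm would have decided differently. Did the decision maker predict badly? Or does she value the outcomes differently?

Rambachan (2024) studies this question while leaving the decision maker's private information unrestricted. His main result, Theorem 3.1, says that binary choices maximize expected utility at accurate beliefs if and only if they contain no *misranking*: no released group is riskier than the worst case for a comparable detained group. (Result numbers and comparisons refer to the October 2022 version.) In his utility class, however, the gain from release is a threshold minus the *unweighted sum* of the outcomes.

This restriction matters. Suppose a released group has failure to appear and re-arrest rates $(0.5,0.1)$, and a detained group has rates $(0.25,0.25)$. This is a misranking, yet it is optimal for a judge who weighs re-arrest four times as heavily. Now add a released group with rates $(0.1,0.5)$. Any two of the three groups can be rationalized by some weights. All three cannot, because the released groups pool to $(0.3,0.3)$.

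Rambachan's Theorem C.1 allows general utilities and many choices, but it leaves both the utility function and the missing data as unknowns. These unknowns multiply each other, so the resulting condition is a nonconvex feasibility problem.

I make three contributions. First, I eliminate both unknowns and obtain a sharp characterization by *pooled misrankings* (Theorem 3.1). It covers unknown weights, nonparametric utilities and many choices, and contains Rambachan's theorem as a two-parameter case. Second, I show that an instrument delivers the conditions I need, and that testing decision makers one at a time then loses nothing. Third, I establish the limits of the result. Pairwise comparisons suffice only when the weights are known, and a least favorable element is necessary. With three or more treatments, outcomes must be ordered (Theorems 4.1–4.3).

The analysis rests on the obedience conditions of Caplin and Martin (2015) and Bergemann and Morris (2016). Refuting a model by a dominating deviation is an established idea. Border (1992) does so for unknown increasing utilities and known lotteries. De Oliveira and Lamba (2022) and Rehbeck (2023) do so for known utilities and unknown information. Doval et al. (2025) characterize the priors consistent with a distribution of actions at a given utility function, and my fixed-utility step is a problem of the same type. Bhatt (2025) tests shape restrictions when no outcomes are missing. Henry, Méango and Mourifié (2020) bound costs in a two-sector Roy model. The new step here is a single refutation that works for all utilities and all values of the missing data at once.

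## 2 Expected utility maximization with unknown trade-offs

### 2.1 Choices, outcomes and data

A decision maker assigns each individual a choice $C\in\mathcal C$, where $|\mathcal C|=J\ge2$. Individuals have characteristics $X$ in a finite set $\mathcal X$. I call each value $x$ a *cell* and assume $P(x)>0$. Choice $c$ has a potential outcome $Y_c$ in a finite set $\mathcal Y_c$, and we know the distribution of $(X,C,Y_C)$. Define

$$p_{c,x}(y)=P(C=c,Y_c=y\mid X=x),\qquad m_{c,x}(y)=P(C\ne c,Y_c=y\mid X=x).$$

The first measure is observed and the second is missing. Write $\pi_c(x)=P(C=c\mid X=x)$, $\pi_S(x)=\sum_{c\in S}\pi_c(x)$ and $\langle f,m\rangle=\sum_yf(y)m(y)$. Let $\delta_y$ be the unit mass at $y$.

**Example (Screening).** A judge releases ($C=1$) or detains ($C=0$). Release reveals a vector of misconduct measures $Y_1=Y^*\in\mathcal Y\subset[0,1]^K$. Only payoff differences matter, so I set the payoff from detention to zero and take $\mathcal Y_0$ to be a single point. ▲

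**Example (Treatment).** A doctor picks one of $J$ treatments. All outcomes lie in a partially ordered set $\mathcal Y$ with a least element. ▲

### 2.2 Restricting the missing data

**Assumption 1.** Each $m_{c,x}$ lies in a known nonempty set $\mathcal B_{c,x}$ of measures with mass $1-\pi_c(x)$.

A *completion* is a joint distribution $Q$ of $(X,C,(Y_c)_c)$ that matches the data and satisfies Assumption 1. In screening, $\mathcal B_{1,x}$ is Rambachan's bound on the detained outcome distribution, scaled by $\pi_0(x)$.

### 2.3 The decision maker's problem

Choice $c$ pays $u_c(Y_c;x)$. I omit the argument $x$ when the cell is clear.

**Definition 1.** A *utility class with $d$ parameters* is a nonempty set $\mathcal U=\{u^\theta:A\theta>0,\ B\theta\ge0\}$. Here $\theta\mapsto u^\theta$ is linear on $\mathbb R^d$, the inequalities are coordinatewise, and $A$ has at least one row.

The leading classes are the following.

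| Class | Payoffs | Restrictions | $d$ |
|---|---|---|---|
| L (equal weights) | $u_1=t-w\sum_ky_k$ | $w>0$, $0\le t\le Kw$ | $2$ |
| W (unknown weights) | $u_1=t-\sum_kw_ky_k$ | all $w_k>0$ | $K+1$ |
| M (monotone) | $u_1=-g(y)$ | $g$ strictly increasing | $\lvert\mathcal Y\rvert$ |
| T (treatment) | $u_c=v(y)-\kappa_c$ | $v$ strictly increasing | $\lvert\mathcal Y\rvert+J-2$ |

In M, the set $\mathcal Y$ is ordered coordinatewise and has a greatest element. In T, I normalize $v$ at the least outcome and one cost to zero. In both, $|\mathcal Y|\ge2$.

Up to scale, L is Rambachan's class, since his normalization gives $u(1,y)-u(0,y)=\sum_k|u_{0,k}|-\sum_ky_k$. The table holds payoffs fixed across cells. If payoffs may vary freely with some characteristics, the results apply separately at each value of those characteristics. Definition 1 also permits weaker restrictions, such as a threshold that is monotone in charge severity.

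**Definition 2.** A utility function $u$ *rationalizes* the choices if some completion can be extended by private information $V$ so that

1. $C$ is independent of $(Y_c)_c$ given $(X,V)$;
2. $C$ almost surely maximizes $E[u_c(Y_c;X)\mid X,V]$ over $c$.

The *identified set* consists of all $u\in\mathcal U$ that rationalize the choices. Following Rambachan, the decision maker makes *systematic prediction mistakes* if this set is empty.

A *reassignment* $\sigma$ changes choice $j$ in cell $x$ to choice $k$ with probability $\sigma(k\mid j,x)$. Its gain is

$$G(\sigma,u,Q)=E_Q\Big[\sum_k\sigma(k\mid C,X)\,u_k(Y_k;X)-u_C(Y_C;X)\Big].$$

The next lemma is the obedience characterization of Caplin and Martin (2015), as used in Rambachan's Theorem C.1.

**Lemma 2.1.** *A utility function $u$ rationalizes the choices if and only if some completion $Q$ satisfies $G(\sigma,u,Q)\le0$ for all $\sigma$.*

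## 3 Identifying mistakes through pooled misrankings

### 3.1 Main characterization

**Assumption 2 (Least favorable element).** There are measures $\underline m_{c,x}\in\mathcal B_{c,x}$ for which one of the following holds.

(a) $J=2$, and $\underline m_{c,x}$ minimizes $\langle u_c,m\rangle$ over $m\in\mathcal B_{c,x}$ for every $u\in\mathcal U$.

(b) For each $(c,x)$, the set $\mathcal Y_c$ has a total order in which every $u_c(\cdot\,;x)$ is nondecreasing and every $m\in\mathcal B_{c,x}$ first-order stochastically dominates $\underline m_{c,x}$.

For class L, part (a) asks only that the worst-case mean be attained, as it is in Rambachan's theorem. Section 3.3 verifies the assumption for richer classes.

A *switch* $s=(x,S,k)$, with $\emptyset\ne S\subseteq\mathcal C\setminus\{k\}$, gives choice $k$ to everyone in cell $x$ who was assigned a choice in $S$. Let $\underline m^S_{k,x}$ be the lowest $\pi_S(x)$ units of mass of $\underline m_{k,x}$. When $J=2$, this is the whole measure. The worst-case gain of the switch is

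$$\gamma_s(u)=\langle u_k,\underline m^S_{k,x}\rangle-\sum_{j\in S}\langle u_j,p_{j,x}\rangle .$$

It is linear in $u$, with coefficients determined by the data and the bounds.

**Theorem 3.1.** *Under Assumptions 1 and 2, the identified set is*

$$\{u\in\mathcal U:\gamma_s(u)\le0\text{ for every switch }s\},$$

*and the following are equivalent.*

*(i) The decision maker makes systematic prediction mistakes.*

*(ii) There is a pooled misranking: at most $d$ switches $s_i$ and weights $\lambda_i>0$ such that $\sum_i\lambda_i\gamma_{s_i}(u)>0$ for all $u\in\mathcal U$.*

*(iii) Some reassignment $\sigma$ has $G(\sigma,u,Q)>0$ for all $u\in\mathcal U$ and all completions $Q$.*

By Lemma 2.1, (i) says only that each pair $(u,Q)$ admits its own improvement. The theorem shows that one improvement serves for every pair. The key step is that each reassignment has a single completion that is worst for all utility functions simultaneously.

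There are exponentially many switches in $J$, but they need not be listed.

**Proposition 3.1.** *Under Assumptions 1 and 2(b), $u\in\mathcal U$ is in the identified set if and only if, for all $x$, $k$ and $y\in\mathcal Y_k$,*

$$\sum_{j\ne k}\big(\pi_j(x)u_k(y)-\langle u_j,p_{j,x}\rangle\big)^+\le\sum_{y'<y}\underline m_{k,x}(y')\big(u_k(y)-u_k(y')\big).\tag{1}$$

*Under either part of Assumption 2, a linear program of polynomial size decides whether the identified set is empty.*

The best reassignment also measures the size of the mistakes. Fix units through a nonempty compact convex set $\mathcal U_1\subset\mathcal U$.

**Proposition 3.2.** *Under Assumptions 1 and 2, the smallest loss compatible with the data equals the largest gain that can be guaranteed:*

$$\min_{u\in\mathcal U_1}\ \inf_Q\ \max_\sigma G(\sigma,u,Q)=\max_\sigma\ \min_{u\in\mathcal U_1}\ \inf_QG(\sigma,u,Q).$$

### 3.2 What do pooled misrankings look like?

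In screening, let $R_x=p_{1,x}/\pi_1(x)$ and $D_x=\underline m_{1,x}/\pi_0(x)$ wherever the denominators are positive. These are the outcome distributions of the released and, in the worst case, of the detained.

**Corollary 3.1.** *Consider screening under Assumptions 1 and 2(a). There are systematic prediction mistakes if and only if some mixture $R$ of the $R_x$ and some mixture $D$ of the $D_x$, with at most $d$ components in total, satisfy:*

- *for class L, $E_R[\sum_kY^*_k]>E_D[\sum_kY^*_k]$;*
- *for class W, $E_R[Y^*]\ge E_D[Y^*]$ coordinatewise, with some inequality strict;*
- *for class M, $R$ first-order stochastically dominates $D$ and $R\ne D$.*

Since $d=2$ for class L, the first case compares one released group with one detained group. This is Rambachan's Theorem 3.1.

**Corollary 3.2.** *Consider class T under Assumptions 1 and 2. There are systematic prediction mistakes if and only if some reassignment leaves every treatment share unchanged and, under every completion, strictly improves the distribution of outcomes in first-order stochastic dominance.*

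A rejection therefore reaches beyond expected utility. Consider a doctor with accurate beliefs who faces capacity constraints on treatment shares, and who maximizes any criterion that strictly respects stochastic dominance at fixed shares. She could have carried out this reassignment herself, so she always passes the test.

### 3.3 Least favorable bounds from an instrument

Let $Z$ index finitely many decision makers, each with her own utility class and data $p^z_{c,x}$.

**Assumption 3.** $P(x,z)>0$ for all $(x,z)$, and $Y_c$ is independent of $Z$ given $X$ for each $c$.

The distribution of $Y_c$ in cell $x$ must then lie above the envelope $e_{c,x}(y)=\max_zp^z_{c,x}(y)$ (Manski, 2003; Kitagawa, 2021). Hence the envelope has mass $|e_{c,x}|\le1$, and the *instrument bounds* for decision maker $z$ are

$$\mathcal B^z_{c,x}=\{\nu-p^z_{c,x}:\ \nu\text{ a probability distribution},\ \nu\ge e_{c,x}\}.$$

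**Proposition 3.3.** *Suppose each $\mathcal Y_c$ contains an outcome $\underline y_c$ that is worst for every admissible utility function. Suppose also that either $J=2$, or each $\mathcal Y_c$ has a total order starting at $\underline y_c$ in which all admissible utilities are nondecreasing. Then the instrument bounds satisfy Assumption 2 with*

$$\underline m^z_{c,x}=e_{c,x}+(1-|e_{c,x}|)\,\delta_{\underline y_c}-p^z_{c,x}.$$

*Moreover, one distribution satisfying Assumption 3 rationalizes all decision makers simultaneously if and only if none of them has a pooled misranking.*

In screening there is only one nonconstant outcome, so the test is sharp under full random assignment.

The test is stronger than Rambachan's Proposition 3.3 even for class L, because his inequalities use only means. Take one cell and $\mathcal Y=\{0,\frac12,1\}$. Judge A releases a third of defendants, all with outcome $0$. Judge B releases half, all with outcome $\frac12$. His inequalities bound the mean among B's detainees by $\frac56$, and B passes. But B's detainees must include the third of the population with outcome $0$. Their mean is thus at most $\frac13$, and B is rejected.

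In treatment problems, Assumption 3 concerns each potential outcome separately. If the whole vector $(Y_c)_c$ is assumed independent of $Z$, the test remains valid, but I do not claim that it is sharp. Theorem 4.3 explains why.

## 4 How far can the characterization be extended?

Call a screening class *regular* if $u_1=t-w\cdot\phi(y)$, where

- the threshold $t$ is unrestricted;
- $w$ ranges over a set $\Omega=\{Aw>0,\ Bw\ge0\}\subset\mathbb R^{d-1}$ with nonempty interior;
- the functions $1,\phi_1,\dots,\phi_{d-1}$ are linearly independent on $\mathcal Y$.

Classes W and M on $\{0,1\}^K$ are regular.

**Theorem 4.1.** *Fix a regular class.*

*(a) There are data with $d$ cells and singleton bounds that cannot be rationalized, although any $d-1$ of the cells can.*

*(b) Suppose one outcome $\bar y$ uniquely maximizes $w\cdot\phi$ for all $w\in\Omega$. Let $\mathcal B$ be any polytope of outcome distributions with no least favorable element. There are data, with bound $\mathcal B$ in one cell and nothing missing in the others, for which Theorem 3.1(i) holds and (iii) fails.*

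By part (a), comparing two cells at a time is sharp only when $d=2$, that is, when the weights are known up to scale. The next result gives the exact boundary for treatment problems.

**Theorem 4.2.** *Consider class T with instrument bounds. Conditions (i) and (iii) of Theorem 3.1 are equivalent for all data if and only if $J=2$ or $\mathcal Y$ is totally ordered.*

Could another tractable test take over beyond these conditions? Not in general, unless P = NP.

**Theorem 4.3.** *Deciding whether a given decision maker's choices can be rationalized is*

*(a) NP-complete for $J=3$, vector outcomes and payoffs $u_c=w\cdot y-\kappa_c$ with unknown $w>0$ and $\kappa$, even when all bounds are singletons;*

*(b) NP-hard for $J=2$, scalar outcomes and class T, when $(Y_0,Y_1)$ must be jointly independent of an eight-valued instrument given $X$.*

## 5 Conclusion

Detecting prediction mistakes does not require knowing how the decision maker trades off outcomes. Under the conditions above, her choices fail to maximize expected utility exactly when we can exhibit a reassignment that she would prefer whatever her trade-offs and whatever the missing data. These results concern identification. Inference for the inequalities in (1), which involve estimated envelopes, is left for future work.

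## A Proofs

I use three classical facts.

- *Minimax.* A continuous concave-convex function on a product of nonempty compact convex sets has equal max-min and min-max values.
- *Motzkin.* If $A\theta>0$, $M\theta\ge0$ has no solution, then $\alpha'A+\beta'M=0$ for some $\alpha,\beta\ge0$ with $\alpha\ne0$.
- *Carathéodory.* A nonnegative combination of vectors in $\mathbb R^d$ is a nonnegative combination of at most $d$ of them.

### A.1 Section 2

#### A.1.1 Proof of Lemma 2.1

The gain is nonpositive for all $\sigma$ if and only if

$$E_Q\big[1\{C=j\}\big(u_k(Y_k)-u_j(Y_j)\big)\mid X=x\big]\le0\quad\text{for all }x,j,k.\tag{2}$$

Under Definition 2, conditional independence makes the left side equal to

$$E\Big[P(C=j\mid X,V)\,E\big[u_k(Y_k)-u_j(Y_j)\mid X,V\big]\ \Big|\ X=x\Big],$$

which is nonpositive by optimality. Conversely, if (2) holds, then $V=C$ satisfies Definition 2. □

### A.2 Section 3

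Let $\mathcal Q_0$ be the polytope of completions whose missing measures are the $\underline m_{c,x}$. For a reassignment $\sigma$, put $S_{x,k}(\tau)=\{j\ne k:\sigma(k\mid j,x)>\tau\}$ and

$$\Gamma(\sigma,u)=\sum_{x,k}P(x)\int_0^1\gamma_{(x,S_{x,k}(\tau),k)}(u)\,d\tau,$$

with $\gamma=0$ for an empty set. The next lemma adapts the greedy construction of Edmonds (1970).

**Lemma A.1.** *For every $\sigma$, $u\in\mathcal U$ and completion $Q$, we have $G(\sigma,u,Q)\ge\Gamma(\sigma,u)$. For every $\sigma$, some $Q_\sigma\in\mathcal Q_0$ attains equality for all $u\in\mathcal U$.*

*Proof.* For $s=(x,S,k)$, let

$$g_s(u,Q)=E_Q\big[1\{C\in S\}\big(u_k(Y_k)-u_C(Y_C)\big)\mid X=x\big].$$

Since $\sigma(k\mid j,x)=\int_0^11\{j\in S_{x,k}(\tau)\}\,d\tau$ for $j\ne k$, the gain $G$ is given by the formula for $\Gamma$ with $g_s$ in place of $\gamma_s$. Also,

$$g_s(u,Q)-\gamma_s(u)=\langle u_k,m'\rangle-\langle u_k,\underline m^S_{k,x}\rangle,$$

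where $m'(y)=Q(C\in S,Y_k=y\mid X=x)$. This measure has mass $\pi_S(x)$ and lies below the missing measure $m\in\mathcal B_{k,x}$ of $Q$.

Under Assumption 2(a), $m'=m$, so the difference is nonnegative. Under 2(b), let $q_m$ be the quantile function of $m$ on $(0,1-\pi_k(x)]$. Monotonicity of $u_k$ and then stochastic dominance give

$$\langle u_k,m'\rangle\ge\int_0^{\pi_S(x)}u_k(q_m(\tau))\,d\tau\ge\int_0^{\pi_S(x)}u_k(q_{\underline m_{k,x}}(\tau))\,d\tau=\langle u_k,\underline m^S_{k,x}\rangle.$$

Thus $g_s\ge\gamma_s$, which proves the inequality.

To construct $Q_\sigma$, fix $(x,k)$ and list the choices $j\ne k$ in decreasing order of $\sigma(k\mid j,x)$. Cut $\underline m_{k,x}$ from the bottom up into consecutive pieces $m^j_{k,x}$ of masses $\pi_j(x)$, in that order. When $J=2$, there is a single piece.

Given $X=x$ and $C=j$ with $\pi_j(x)>0$, draw the outcomes independently, with $Y_j\sim p_{j,x}/\pi_j(x)$ and $Y_k\sim m^j_{k,x}/\pi_j(x)$ for $k\ne j$. This defines an element of $\mathcal Q_0$. Every $S_{x,k}(\tau)$ is an initial segment of the list, so $m'=\underline m^S_{k,x}$ for each of these sets. Equality follows. □

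#### A.2.1 Proof of Theorem 3.1

Fix $u\in\mathcal U$. The gain is affine in $\sigma$ and in $Q$. The minimax theorem and Lemma A.1 therefore give

$$\min_{Q\in\mathcal Q_0}\max_\sigma G(\sigma,u,Q)=\max_\sigma\Gamma(\sigma,u).\tag{3}$$

If every $\gamma_s(u)\le0$, the right side is nonpositive. By Lemma 2.1, $u$ rationalizes the choices, and it does so with a completion in $\mathcal Q_0$.

Conversely, let $\sigma_s$ perform the switch $s=(x,S,k)$ and nothing else. By Lemma A.1,

$$G(\sigma_s,u,Q)\ge P(x)\gamma_s(u)\quad\text{for every completion }Q.\tag{4}$$

So $u$ does not rationalize the choices if some $\gamma_s(u)>0$. This establishes the identified set.

*(i) implies (ii).* The system $A\theta>0$, $B\theta\ge0$, $-\gamma_s(u^\theta)\ge0$ for all $s$, has no solution. Motzkin's theorem gives $\alpha,\beta,\lambda\ge0$ with $\alpha\ne0$ and

$$\sum_s\lambda_s\gamma_s(u^\theta)=\alpha'A\theta+\beta'B\theta\quad\text{for all }\theta\in\mathbb R^d.$$

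The right side is positive whenever $A\theta>0$ and $B\theta\ge0$. By Carathéodory's theorem, the left side can be rewritten using at most $d$ switches.

*(ii) implies (iii).* Let $x_i$ be the cell of $s_i$. Mix the $\sigma_{s_i}$ with probabilities proportional to $\lambda_i/P(x_i)$, and apply (4).

*(iii) implies (i).* This follows from Lemma 2.1. □

#### A.2.2 Proof of Proposition 3.1

Let $h(y)$ be the right side of (1). For any $m'\le\underline m_{k,x}$ of mass $\pi_S(x)$ and any $y$,

$$\langle u_k,m'\rangle=\pi_S(x)u_k(y)-\sum_{y'}m'(y')\big(u_k(y)-u_k(y')\big)\ge\pi_S(x)u_k(y)-h(y).$$

Equality holds when $m'=\underline m^S_{k,x}$ and $y$ is the top of its support, or the least outcome if its mass is zero. Hence

$$\gamma_{(x,S,k)}(u)=\max_y\Big\{\sum_{j\in S}\big(\pi_j(x)u_k(y)-\langle u_j,p_{j,x}\rangle\big)-h(y)\Big\}.$$

Requiring this to be nonpositive for all $S$ gives (1). The empty set adds no restriction because $h\ge0$.

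One auxiliary variable for each positive part makes (1) linear. Under 2(a), there are only $2|\mathcal X|$ switches. In both cases, homogeneity allows $A\theta>0$ to be replaced by $A\theta\ge1$. □

#### A.2.3 Proof of Proposition 3.2

Lemma A.1 gives $\inf_QG=\Gamma$. Together with (3), it also gives $\inf_Q\max_\sigma G=\max_\sigma\Gamma$. The function $\Gamma=\min_{Q\in\mathcal Q_0}G$ is continuous and concave in $\sigma$, and its definition shows that it is linear in $u$. Apply the minimax theorem to $\Gamma$. □

#### A.2.4 Proof of Corollaries 3.1 and 3.2

In screening, write $g=-u_1$. The two switches in cell $x$ have worst-case gains $\pi_1(x)\langle g,R_x\rangle$ and $-\pi_0(x)\langle g,D_x\rangle$.

For class L, the identified set thus requires

$$E_{R_x}\Big[\sum_kY_k^*\Big]\le t/w\le E_{D_{x'}}\Big[\sum_kY_k^*\Big]$$

for all $x,x'$ where these are defined. All these means lie in $[0,K]$. So a solution exists exactly when no released mean exceeds a detained mean.

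Classes W and M are closed under adding constants to $g$. A pooled misranking must therefore place equal total mass on the $R_x$ and on the $D_x$. It then says that $\langle g,R-D\rangle>0$ for all $g$ in the class. A linear functional is positive on a nonempty open cone exactly when it is nonzero and nonnegative on the closure. This gives the stated conditions.

For class T, the gain is the change in $E[v(Y)]$ minus $\sum_c\kappa_c\Delta_c$, where $\Delta_c$ is the change in the share of treatment $c$. Positivity for all costs forces every $\Delta_c=0$. The open-cone argument, applied to $v$, turns condition (iii) into strict stochastic dominance. □

#### A.2.5 Proof of Proposition 3.3

Every element of $\mathcal B^z_{c,x}$ equals $e_{c,x}-p^z_{c,x}$ plus a nonnegative measure of mass $1-|e_{c,x}|$. Placing that mass on $\underline y_c$ verifies Assumption 2.

A distribution that rationalizes everyone yields a rationalizing completion for each $z$, so nobody has a pooled misranking.

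Conversely, suppose nobody has one. The proof of Theorem 3.1 rationalizes each $z$ with a completion whose missing measures are $\underline m^z_{c,x}$. Under it, $Y_c$ has distribution $e_{c,x}+(1-|e_{c,x}|)\delta_{\underline y_c}$ in cell $x$, which does not depend on $z$. Mixing these completions according to the observed distribution of $Z$ satisfies Assumption 3. □

### A.3 Section 4

#### A.3.1 Proof of Theorem 4.1

(a) Let $h$ be a row of $A$, so that $h\cdot w>0$ on $\Omega$. Choose a basis $w^1,\dots,w^{d-1}$ of $\mathbb R^{d-1}$ inside $\Omega$. Define vectors $a_i$ by $w^j\cdot a_i=1\{i=j\}\,h\cdot w^i$. Then $\sum_ia_i=h$.

Let $\bar\phi$ be the mean of $\phi$ under the uniform distribution. By linear independence, every vector near $\bar\phi$ is the mean of $\phi$ under some distribution. In each cell $i<d$, everyone is released and $\phi$ has mean $\bar\phi+\varepsilon a_i$, for a small $\varepsilon>0$. In cell $d$, everyone is detained and outcomes are known to be uniform.

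Rationalization requires $w\cdot(\bar\phi+\varepsilon a_i)\le t\le w\cdot\bar\phi$ for all $i<d$. Summing gives $w\cdot h\le0$, a contradiction. Without cell $i<d$, the values $w=w^i$ and $t=w^i\cdot\bar\phi$ work. Without cell $d$, any large enough $t$ works.

(b) Let $b_1,\dots,b_n$ be the vertices of $\mathcal B$, and let $H(w)=\max_{b\in\mathcal B}\langle w\cdot\phi,b\rangle$. We have $\delta_{\bar y}\notin\mathcal B$, since otherwise it would be least favorable. Hence $H(w)<w\cdot\phi(\bar y)$ on $\Omega$.

Take one fully detained cell with bound $\mathcal B$. Add $n$ fully released cells with distributions $(1-\varepsilon)b_i+\varepsilon\delta_{\bar y}$. Rationalization requires

$$(1-\varepsilon)H(w)+\varepsilon\,w\cdot\phi(\bar y)\le t\le H(w),$$

which is impossible. So (i) holds for every $\varepsilon\in(0,1)$.

Suppose (iii) holds too. Since $t$ is unrestricted, the reassignment releases and detains the same positive mass. Some mixture $b^\varepsilon\in\mathcal B$ of the vertices then satisfies

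$$(1-\varepsilon)\langle w\cdot\phi,b^\varepsilon\rangle+\varepsilon\,w\cdot\phi(\bar y)>H(w)\quad\text{for all }w\in\Omega.$$

If this held along a sequence $\varepsilon\to0$, any limit point of $b^\varepsilon$ would be least favorable. So (iii) fails for all small $\varepsilon$. □

#### A.3.2 Proof of Theorem 4.2

Sufficiency follows from Proposition 3.3 and Theorem 3.1.

For necessity, let $J\ge3$, let $a$ and $b$ be incomparable outcomes, and let $0$ be the least outcome. Normalize $v(0)=\kappa_1=0$. Add $J$ decision makers who each always choose one treatment, so that the instrument bounds are singletons. In the three cells below, unspecified potential outcomes equal $0$.

- In cells I and II, everyone receives treatment 3, and $Y_1$ is uniform on $\{a,b\}$. We have $Y_3=a$ in cell I and $Y_3=b$ in cell II.
- In cell III, half receive treatment 1, with outcomes uniform on $\{0,a,b\}$. The other half receive treatment 2, with outcomes uniform on $\{a,b\}$. In the cell as a whole, $Y_3$ is uniform on $\{a,b\}$.

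Apply (2) to cells I and II, and then to the first half of cell III. This gives

$$\tfrac12\big(v(a)+v(b)\big)\le\min\{v(a),v(b)\}-\kappa_3\le\tfrac13\big(v(a)+v(b)\big).$$

This is impossible because $v(a)+v(b)>0$. So (i) holds.

Since $a$ and $b$ are incomparable, there are strictly increasing $v'$ and $v''$ taking the values $(1,2)$ and $(2,1)$ at $(a,b)$. Combine each with $\kappa_2=-\frac12$ and all other costs zero, to obtain $u'$ and $u''$.

In cell III, let $Q'$ set $Y_3=a$ for the first half and $Y_3=b$ for the second. Let $Q''$ do the reverse. Under both $(u',Q')$ and $(u'',Q'')$, the first half earns $1$ on average and the second half earns $2$. Neither half gains from any other treatment. So cell III contributes a nonpositive gain to every reassignment.

In cells I and II, the gain is linear in $u$ and does not depend on the completion. At $(u'+u'')/2$, treatment 3 pays $\frac32$ and no other treatment pays more. Therefore $G(\sigma,u',Q')+G(\sigma,u'',Q'')\le0$ for every $\sigma$, and (iii) fails. □

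#### A.3.3 Proof of Theorem 4.3

I reduce from 3SAT, which is NP-complete. Given a formula with $r$ variables, consider numbers $w_\ell$ indexed by the literals, with $\bar\ell$ the negation of $\ell$. Impose

$$\min\{w_\ell,w_{\bar\ell}\}\le\tfrac13\ \text{ for each variable},\qquad\sum_{\ell\text{ in the clause}}w_\ell\ge\tfrac43\ \text{ for each clause}.\tag{5}$$

Any solution yields a satisfying assignment: the literals with $w_\ell>\frac13$ are mutually consistent, and every clause contains one. Conversely, a satisfying assignment yields a solution with $w_\ell=\frac23$ for true literals and $w_\ell=\frac13$ for false ones. I call this its *standard solution*.

**Part (a).** The outcomes are the zero vector and unit vectors $e_*$ and $e_\ell$. Scale $w$ so that $w_*=\frac23$. Unspecified potential outcomes are zero, and all missing measures are known. There are three kinds of cells.

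- In one cell, all outcomes are zero and all three treatments are used. By (2), the costs must be equal.
- For each variable, half of a cell receives treatment 1, with outcomes uniform on $\{0,e_*\}$. The other half receives treatment 2, with outcome $e_*$. In the cell as a whole, $Y_3$ is uniform on $\{e_\ell,e_{\bar\ell}\}$.
- For each clause, everyone in a cell receives treatment 1, with outcomes uniform on the clause's three vectors $e_\ell$. The outcome $Y_2$ is $e_*$ with probability $\frac23$ and zero otherwise.

By (2), any rationalizing $w$ satisfies (5). Conversely, a standard solution with equal costs satisfies (2). To see this, in each variable cell assign $Y_3$ to be the false literal's vector for the first half, and the true literal's vector for the second.

For membership in NP, guess a total order on the outcomes and restrict the class to utilities that are nondecreasing in it. Assumption 2(b) then holds, and Proposition 3.1 provides a polynomial-time check. Every utility function is nondecreasing in some order, so no rationalization is missed.

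**Part (b).** Call the decision maker being tested *focal*. Let $N=20r$ and $\mathcal N=\{0,\frac13,1,2,\dots,N\}$. Give the literals distinct numbers $n_\ell\in\{4,\dots,2r+3\}$. The outcome set consists of $\mathcal N$ and the points $n_\ell+\frac12$. Normalize $v(0)=0$ and $v(N)=N$, and put $w_\ell=v(n_\ell+\frac12)-n_\ell$.

*Costs.* In one cell, every decision maker uses both treatments and always observes outcome $0$. Since $0$ is the least outcome, (2) forces $\kappa_0=\kappa_1$. Equal costs are also sufficient in this cell, by setting all potential outcomes to $0$.

*Linear constraints.* Consider a cell where the focal decision maker always chooses $0$, with outcome distribution $p$, and the others always choose $1$, with outcome distribution $q$. It imposes exactly $\langle v,p\rangle\ge\langle v,q\rangle$. Taking one of the two distributions on $\{0,N\}$ bounds the expectation of $v$ under the other by any chosen rational number in $[0,N]$, from above or below.

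Use such cells to impose $v(y)=y$ on $\mathcal N$, the equalities $w_\ell+w_{\bar\ell}=1$, and the clause inequalities in (5).

*The minimum constraints.* For each variable, put $n=n_\ell+n_{\bar\ell}$ and

$$(y_1,y_2,y_3,y_4)=\big(n_\ell+\tfrac12,\ n_\ell,\ n_{\bar\ell},\ n_{\bar\ell}+\tfrac12\big),\qquad y_5=y_1.$$

Create a cell in which the focal decision maker always chooses $0$. Her observed outcome is uniform on the ten values $\frac13,0,1,\dots,7,5n-26$. These are distinct elements of $\mathcal N$ because $9\le n\le4r+5$. Thus

$$10\,E[v(Y_0)]=5n+2+\tfrac13.$$

The value of $Y_0$ divides the cell into ten equally likely groups. Denote the groups, and also their conditional distributions of $Y_1$, by $\alpha_1,\dots,\alpha_4,\beta_1,\dots,\beta_4,\eta_1,\eta_3$.

Each of the other seven decision makers corresponds to one of the following equations:

$$\alpha_i+\beta_i=\delta_{y_i}+\delta_{y_{i+1}}\ \ (i=1,\dots,4),\qquad\beta_i+\eta_i=\delta_{y_i}+\delta_{y_{i+1}}\ \ (i=1,3),\qquad\sum_{i=1}^4\alpha_i=\sum_{i=1}^4\delta_{y_i}.$$

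Her data under choice $0$ put mass $\frac1{10}$ on the value of $Y_0$ for each group absent from her equation. Her data under choice $1$ equal one tenth of the equation's right side. Under joint independence, she must therefore treat exactly the groups in her equation. So the admissible joint distributions of $(Y_0,Y_1)$ are exactly the solutions of these seven equations.

The first four equations give $\alpha_i=\tau_i\delta_{y_i}+(1-\tau_i)\delta_{y_{i+1}}$ for some $\tau_i\in[0,1]$. The next two give $\eta_i=\alpha_i$. The last forces the $\tau_i$ to share a common value $\tau$, and every $\tau\in[0,1]$ is feasible. Using the linear constraints already imposed,

$$10\,E[v(Y_1)]=2\sum_{i=1}^4v(y_i)+\langle v,\alpha_1+\alpha_3\rangle=5n+2+\tau w_\ell+(1-\tau)w_{\bar\ell}.$$

In this cell, (2) says $E[v(Y_0)]\ge E[v(Y_1)]$. That holds for some $\tau$ if and only if $\min\{w_\ell,w_{\bar\ell}\}\le\frac13$.

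Any rationalization therefore solves (5). Conversely, a standard solution defines a strictly increasing $v$ that meets every constraint. Both reductions take polynomial time. □
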